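# LIMITS TO THE EFFICIENCY AND THE RATE OF THE MINIMUM VOLUME ELLIPSOID ESTIMATOR AT ELLIPTIC MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint error in center and shape of the minimum volume ellipsoid estimator in fixed dimension $p\ge2$, at elliptic densities whose radial distribution has a unique median. Without assuming smoothness or monotonicity, we show that its efficiency relative to the Hellinger bound for location tends to zero and is $O(1/\log n)$ along a subsequence. The order $1/\log n$ is attained at a unimodal model where the estimator is root-$n$ consistent. At every unimodal model the error is of larger order than $n^{-2/3}$, and this exponent is sharp. Without unimodality the barrier can be crossed: the error is $O_p(n^{-1}\log^{12}n)$ at certain continuous densities arbitrarily close to the normal. At spherical models with finite Fisher information and positive density at the median radius, we also bound how quickly the cut-off values of a cross-checking procedure may shrink.

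*Key words and phrases:* Cross-checking, cube root asymptotics, efficiency, elliptic distribution, Hellinger distance, lower bound.

## 1. Introduction

The minimum volume ellipsoid estimator (MVE) of Rousseeuw (1985) is the standard example of a high breakdown point bought with poor efficiency. Davies (1992) showed that it converges at the rate $n^{-1/3}$ at smooth unimodal elliptic models, as does the midpoint of the shortest half on the line (Kim and Pollard (1990)). Reweighting need not repair a slow initial rate (He and Portnoy (1992)). He and Wang (1996) therefore proposed to use the MVE as a check on an efficient estimator. They also proved that it is consistent for a much larger class of elliptic models, whose density generator need be neither smooth nor monotone.

Their theorem comes with no rate, and it raises the question of how well the MVE can do in this larger class. The cube root limit law gives no answer, since it rests on a derivative of the generator. Upper bounds for minimum volume sets under more general conditions are given by Polonik (1997), but we know of no lower bound for an arbitrary generator. Inefficiency cannot be taken for granted either. Berenguer-Rico, Johansen and Nielsen (2019) found a model in which the univariate version of the estimator is a maximum likelihood estimator and converges at the rate $1/n$. The observations in that model are not independent and identically distributed.

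We answer the question for the joint error in center and shape, in fixed dimension $p\ge2$. Section 2 gives lower bounds. The main one assumes only an elliptic density with a unique median radius. It says that the efficiency of the MVE, relative to the Hellinger bound for location, tends to zero and cannot remain of larger order than $1/\log n$. Further bounds limit the rate for Hölder and for monotone generators. Section 3 shows that these bounds are sharp, in some cases up to logarithmic factors or in the exponent only. The fastest examples are necessarily non-monotone, so they belong to the part of the class that He and Wang added. Section 4 returns to cross-checking. All proofs are in the Appendix.

The lower bounds use no limit distribution. We reflect the observations near the boundary of the MVE through a point close to the true center, and bound the chance of detecting this change. The upper bounds follow the rate argument of Kim and Pollard (1990), applied conditionally on the sample median radius. The use of the Hellinger distance as a benchmark for irregular models is classical; see Le Cam (1973) and, for densities with cusps, Ibragimov and Has'minskii (1981).

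## 2. Lower Bounds for MVE

Let $X_1,\dots,X_n$ be independent observations in dimension $p\ge2$ from the distribution $P$ with density
$$|\Sigma|^{-1/2}g\big((x-\mu)'\Sigma^{-1}(x-\mu)\big).$$
Write $E(t,C)=\{x:(x-t)'C^{-1}(x-t)\le1\}$, and scale $\Sigma$ so that $P(E(\mu,\Sigma))=1/2$. The MVE $(t_n,C_n)$ minimizes $|C|$ over the ellipsoids $E(t,C)$ covering at least $h=[(n+1)/2]$ observations. We take $n\ge2p+1$, and the minimizer is then almost surely unique (Lemma A.1). The proofs apply unchanged to $h=[(n+p+1)/2]$.

He and Wang (1996, Section 2) obtained $(t_n,C_n)\to(\mu,\Sigma)$ almost surely under two conditions, whose labels we keep.

**Condition B.** *Among ellipsoids of probability $1/2$, $E(\mu,\Sigma)$ alone has the least volume.*

**Condition C.** *$P(E(\mu,c\Sigma))>1/2$ whenever $c>1$.*

Our lower bounds need only the following consequence of these two.

**Condition M (unique median).** *$P(E(\mu,c\Sigma))\ne1/2$ whenever $c\ne1$.*

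We measure the error of an ellipsoid by the affine invariant quantity
$$\Delta(E(t,C))=\|\Sigma^{-1/2}(t-\mu)\|+\lambda_{\max}^{1/2}(\Sigma^{-1}C)-\lambda_{\min}^{1/2}(\Sigma^{-1}C).$$
It vanishes exactly when $t=\mu$ and $C$ is proportional to $\Sigma$. Overall size is left out because it behaves differently, as is known for the shortest half (Grübel (1988)). Put $\Delta_n=\Delta(E(t_n,C_n))$. Fix any $\alpha\in(0,1)$, and let $\delta_n$ be the smallest $\delta$ with $\Pr(\Delta_n\le\delta)\ge\alpha$. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $p$, $g$ and $\alpha$.

With $f(x)=g(\|x\|^2)$, define
$$H^2(\delta)=\sup_{\|v\|\le\delta}\int\Big(\sqrt{f(x-v)}-\sqrt{f(x)}\Big)^2dx,\qquad e_n=\frac1{nH^2(\delta_n)}.$$
About $1/H^2(\delta)$ observations are needed to detect the most visible shift of length at most $\delta$. Thus $e_n$ is a ratio of sample sizes, and we call it the *efficiency* of the MVE. The Fisher information for location, $\mathcal I=4\int(\partial_1\sqrt f)^2$, is said to be finite if $\sqrt f$ has a square integrable weak gradient. In that case $H^2(\delta)\sim\mathcal I\delta^2/4$ as $\delta\to0$, so $e_n$ compares the Cramér–Rao bound with the squared error $\delta_n^2$.

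**Theorem 2.1.** *Let $g$ be any generator satisfying Condition* M.

(1) $e_n\to0$.

(2) *$\sum_{n\le N}e_n/n=O(\log\log N)$. In particular, $\liminf_n e_n\log n<\infty$.*

(3) *If the Fisher information is finite, then $\sum_ne_n/n<\infty$.*

For $0<\beta\le1$, we call $g$ *$\beta$-Hölder* if it satisfies a Hölder condition of order $\beta$ in a neighborhood of 1. For $\beta=0$ we require only continuity in such a neighborhood.

**Theorem 2.2.** *Assume Condition* M.

(1) *If $g(1)>0$ and $g$ is $\beta$-Hölder, $0\le\beta\le1$, then $\delta_n\gtrsim n^{-1/(1+2\beta)}$.*

(2) *If, in addition, $g$ is monotone near 1, then $\delta_n\gtrsim n^{-(2-\beta)/3}$.*

(3) *For every nonincreasing $g$, continuous or not, $n^{2/3}\delta_n\to\infty$.*

The bound in (2) improves on that in (1) exactly when $\beta<1/2$. Since $\alpha$ is arbitrary, (3) says that $n^{2/3}\Delta_n\to\infty$ in probability.

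## 3. Examples of Fast Convergence

It is convenient to specify a model by the density $\gamma$ of $\|\Sigma^{-1/2}(X_1-\mu)\|^p$. The generator $g(y)$ is a constant multiple of $\gamma(y^{p/2})$.

Our first examples have a cusp at the median. Let $0<\beta\le1$ and $\nu\ge0$, with $\nu=0$ unless $\beta=1/2$. Take any positive, continuous, strictly decreasing density $\gamma$ on $[0,\infty)$ with median 1 such that, for small $|s|$,
$$\gamma(1+s)=\gamma(1)-\operatorname{sgn}(s)\,\omega(|s|),\qquad \omega(s)=s^\beta\{\log(1/s)\}^{-\nu}.\tag{3.1}$$
We also require $\gamma(z)$ to be continuously differentiable for $z\neq1$ and proportional to $e^{-z}$ for large $z$. Such densities exist: set $\gamma(1)=1/4$ and extend (3.1) so that each side of 1 has mass $1/2$.

**Theorem 3.1.** *The models* (3.1) *satisfy Conditions* B *and* C, *and $\delta_n\asymp r_n$, where*
$$r_n=\begin{cases}n^{-(2-\beta)/3},&0<\beta<1/2,\\ n^{-1/2}(\log n)^\nu,&\beta=1/2,\\ n^{-1/(1+2\beta)},&1/2<\beta\le1.\end{cases}$$
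*If $\beta=1/2$ and $\nu=0$, then $(t_n,C_n)$ is root-$n$ consistent and $e_n\asymp1/\log n$. If $\beta=1/2$ and $\nu>1/2$, then the Fisher information is finite and $e_n\asymp(\log n)^{-2\nu}$.*

So the order in Theorem 2.1(2) is attained, and every power of $\log n$ permitted by Theorem 2.1(3) occurs.

A single cusp helps only up to a point, because the sample median radius misses it by about $n^{-1/2}$. The next example places narrow ripples at all small scales near the median. Whichever of most nearby radii is selected by the sample, an ellipsoid loses probability quickly when it moves away from the sphere of that radius.

**Theorem 3.2.** *Let $g_0$ be the normal generator, scaled as in Section 2. For every $0\le\beta<1/2$ and $\varepsilon>0$ there is a positive continuous generator $g$ satisfying Conditions* B *and* C *such that*

(1) *$g-g_0$ vanishes outside $[1-\varepsilon,1+\varepsilon]$, and its Hölder norm of order $\beta$ (its supremum norm if $\beta=0$) is less than $\varepsilon$;*

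(2) $\Delta_n=O_p\big(n^{-1/(1+2\beta)}\log^{12}n\big)$.

By Theorem 2.2(2), no such generator is monotone near 1. Table 1 collects the exponents determined by the four theorems.

Table 1. Supremum of the exponents $\theta$ for which $\Delta_n=O_p(n^{-\theta})$ at some model in the class, under Condition M

| Class of generators | Supremum |
|---|---|
| finite Fisher information | $1/2$ |
| nonincreasing and $\beta$-Hölder, $0<\beta\le1$ | $\min\{1/(1+2\beta),(2-\beta)/3\}$ |
| nonincreasing | $2/3$ |
| $\beta$-Hölder with $g(1)>0$, $0\le\beta\le1$ | $1/(1+2\beta)$ |

## 4. Cut-Off Values for Cross-Checking

The procedure of He and Wang (1996) accepts an estimator $T_{n,1}=(t_{n,1},C_{n,1})$ when
$$(t_{n,1}-t_n)'C_n^{-1}(t_{n,1}-t_n)\le d_1,\quad 1-\frac{\lambda_{\min}(C_{n,1})}{\lambda_{\min}(C_n)}\le d_2,\quad \Big|\frac{\lambda_{\max}(C_{n,1})}{\lambda_{\max}(C_n)}-1\Big|\le d_3 .$$
They keep the $d_i$ fixed for large $n$. Shrinking them limits the distortion that can pass unnoticed, so one would like to know how far they can be shrunk without rejecting clean samples. The eigenvalue ratios change under general linear maps, and we state the result for spherical models.

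**Theorem 4.1.** *Suppose that $\Sigma=I_p$, that $g$ is positive and continuous near 1, and that the Fisher information is finite. Let $T_{n,1}=(\mu,I_p)+O_p(n^{-1/2})$. Let the cut-offs depend on $n$, with $\tau_n=d_1^{1/2}+d_3\to0$.*

(1) *If the acceptance probability has a positive lower limit, then $\sum_n(n\tau_n)^{-2}<\infty$. In particular, $\tau_n=O(\sqrt{\log n/n})$ is impossible.*

(2) *For every $\nu'>1/2$ there is such a model at which the choice $d_1^{1/2}=d_2=d_3=n^{-1/2}(\log n)^{\nu'}$ has acceptance probability tending to one.*

## 5. Concluding Remarks

The cube root rate of the MVE depends on the smoothness of the model, while its vanishing efficiency, in the sense of Section 2, holds throughout the class of He and Wang. Vanishing efficiency does not make the sample mean the better estimator. In the examples with $\beta<1/2$ all moments are finite, and yet the center of the MVE converges faster than the mean. These examples depend on matching the irregularity of $g$ to the coverage $1/2$, and they are not offered as models for data.

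The lower bounds concern center and shape jointly, and we have not proved them for the center alone. We also do not claim that some other estimator attains the Hellinger bound for every irregular $g$. The power of the logarithm in Theorem 3.2 has not been optimized.

## Appendix: Proofs

### A.1. Preliminaries

By equivariance, take $\mu=0$ and $\Sigma=I_p$. Let $B(b,r)$ be the closed ball with center $b$ and radius $r$, empty if $r<0$, and let $B_r=B(0,r)$. Let $R_n$ be the $h$th smallest of the $\|X_i\|$, and put $Q(r)=P(B_r)-1/2$. By Stirling's formula,
$$\max_{0\le\theta\le1}\binom{n-1}{h-1}\theta^{h-1}(1-\theta)^{n-h}\lesssim n^{-1/2}.\tag{A.1}$$
Since $Q(R_n)+1/2$ has the Beta$(h,n-h+1)$ distribution,
$$Q(R_n)\text{ has a density bounded by }O(n^{1/2}),\qquad \mathbb E|Q(R_n)|\lesssim n^{-1/2}.\tag{A.2}$$
Condition M therefore gives $R_n\to1$ in probability. If $g$ is bounded away from $0$ and $\infty$ near 1, then
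$$R_n-1=O_p(n^{-1/2}),\qquad R_n\text{ has density }O(n^{1/2})\text{ near }1.\tag{A.3}$$
Given $R_n=R$, the sample consists of one point on $\partial B_R$ and independent samples of sizes $h-1$ and $n-h$ from $P(\cdot\mid B_R)$ and $P(\cdot\mid B_R^c)$.

Let $E_n=E(t_n,C_n)$ have shortest and longest semi-axes $a_-$ and $a_+$. Its volume is at most that of $B_{R_n}$, and $B_{a_--\|t_n\|}\subset E_n\subset B_{a_++\|t_n\|}$. Hence
$$a_-\le R_n\le a_++\|t_n\|,\qquad B_{R_n-2\Delta_n}\subset E_n\subset B_{R_n+2\Delta_n}.\tag{A.4}$$

We shall use the following maximal inequality (van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1)). For $k$ independent observations $Y_i$ from $P'$ and a suitably measurable VC class $\mathcal A$ of subsets of a set $S$,
$$\mathbb E\sup_{A\in\mathcal A}\big|\#\{i:Y_i\in A\}-kP'(A)\big|\le c\{kP'(S)\}^{1/2},\tag{A.5}$$
where $c$ depends only on the VC index. It applies to ellipsoids and to their set differences with a ball.

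**Lemma A.1.** *The MVE is almost surely unique, and $\delta_n>0$.*

**Proof.** The sample is almost surely in general position. For an index set $I$ with at least $p+1$ elements, let $L_I$ be the smallest ellipsoid containing $\{X_i:i\in I\}$. By John's theorem, $L_I$ is unique and is also the smallest ellipsoid containing those of the points that lie on its boundary, of which there are at least $p+1$ (John (1948); see also Güler and Gürtuna (2007)).

Two distinct minimizers would thus give sets $I,I'$ and an index $i\in I\setminus I'$ with $X_i\in\partial L_I$ and $\operatorname{vol}L_I=\operatorname{vol}L_{I'}$. Fix $I,I',i$ and all observations other than $X_i$. Let $z$ be another observation with index in $I$. Suppose that two values $x,x'$ of $X_i$ have both properties, with $x'$ strictly between $z$ and $x$. Then $L_I(x)$ contains $x'$ in its interior and has the volume of $L_I(x')$. The two ellipsoids coincide by uniqueness, which contradicts $x'\in\partial L_I(x')$. The exceptional values therefore meet each open ray from $z$ at most once, and they form a null set.

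Finally, $\Delta_n=0$ would force two observations to have the same norm, an event of probability zero. $\square$

### A.2. The reflection argument

For $v\in\mathbb R^p$, put
$$\chi_v(x)=\frac{\big(\sqrt{f(x)}-\sqrt{f(v-x)}\big)^2}{f(x)+f(v-x)},$$
with $0/0=0$. Let $m=\lceil4/\alpha\rceil$ and $w_n=14m\delta_n$.

**Lemma A.2.** *For every $n$ there is a nonrandom $v_n$ with $\|v_n\|\le w_n$ such that*
$$S_n=\sum_{i=1}^n\chi_{v_n}(X_i)\,1\big\{\big|\|X_i\|-R_n\big|\le w_n\big\}$$
*satisfies $\Pr(S_n\ge\alpha^2/32)\ge\alpha/2$.*

**Proof.** For a sample $x=(x_1,\dots,x_n)$, let $R(x,b)$ be the $h$th smallest of the $\|x_i-b\|$. Call an ellipsoid $E$ *$(x,b,\eta)$-close* if
$$B(b,R(x,b)-\eta)\subset E\subset B(b,R(x,b)+\eta).$$
As $R(x,\cdot)$ is 1-Lipschitz, such an ellipsoid is also $(x,b',\eta+2\|b-b'\|)$-close.

Put $s=2m\delta_n$ and $b_j=(2j\delta_n,0,\dots,0)'$ for $1\le j\le m$, and let $\sigma_j(y)=2b_j-y$. Define $\Phi_jx$ by applying $\sigma_j$ to those $x_i$ with
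$$\big|\|x_i-b_j\|-R(x,b_j)\big|\le5s$$
and leaving the others fixed. This preserves all distances to $b_j$, so $\Phi_j$ is an involution. Suppose that $E$ is $(x,b_j,\eta)$-close with $\eta\le5s$. Then $\sigma_jE$ is $(\Phi_jx,b_j,\eta)$-close. It covers as many points of $\Phi_jx$ as $E$ covers of $x$, because each point left fixed lies in both ellipsoids or in neither.

Let $A$ be the set of samples with a unique MVE whose error is at most $\delta_n$. We claim that the sets $\Phi_jA$ are disjoint. Suppose that $y=\Phi_jx=\Phi_kx'$, where $j\ne k$ and $x,x'\in A$ have minimum volume ellipsoids $E,E'$. By (A.4), $E'$ is $(x',0,s)$-close, hence $(x',b_k,3s)$-close. So $\sigma_kE'$ is $(y,b_k,3s)$-close, hence $(y,b_j,5s)$-close. It follows that $\sigma_j\sigma_kE'$ covers at least $h$ points of $x$, and $\operatorname{vol}E\le\operatorname{vol}E'$. By symmetry the volumes are equal, and uniqueness gives
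$$E=\sigma_j\sigma_kE'=E'+2(b_j-b_k).$$
The centers of $E$ and $E'$ are then at least $4\delta_n$ apart, although both have norm at most $\delta_n$. This proves the claim.

Write $X$ for the random sample. We have $\Pr(X\in A)\ge\alpha$, while $\Pr(\Phi_jX\in A)\le1/m\le\alpha/4$ for some $j$. Fix this $j$ and put $v_n=2b_j$. The laws of $X$ and $\Phi_jX$ are at total variation distance at least $3\alpha/4$.

Now condition on the unordered pairs $\{X_i,v_n-X_i\}$, $1\le i\le n$. They determine which indices are reflected. The $X_i$ remain independent, and each takes its two possible values with probabilities proportional to $f$. The squared Hellinger distance between the conditional laws of $X_i$ and $v_n-X_i$ is $2\chi_{v_n}(X_i)$. Squared Hellinger distance is subadditive over products, and total variation is at most Hellinger distance. Every reflected point satisfies $|\|X_i\|-R_n|\le7s=w_n$. Hence
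$$3\alpha/4\le\mathbb E\min\{1,(2S_n)^{1/2}\}\le\alpha/4+\Pr(S_n\ge\alpha^2/32).\qquad\square$$

### A.3. The efficiency bound

The function $H$ is positive, bounded, nondecreasing and subadditive on $(0,\infty)$, and $H(0+)=0$. Put $J(\delta)=H^2(\delta)/\delta^2$. Subadditivity gives
$$J(\rho)\le4J(\delta)\qquad(\delta\le\rho).\tag{A.6}$$
Thus either $J$ is bounded or $J(\delta)\to\infty$ as $\delta\to0$. It is bounded when the Fisher information is finite.

Write $\sqrt{f(x)}=u(\|x\|)$ and $I_0=[1/2,3/2]$. Let $\|\cdot\|_I$ be the $L_2$ norm on an interval $I$. For $I\subset I_0$ we have $\|u\|_I^2\asymp\Pr(\|X_1\|\in I)$. Let $q(\delta)$ be the supremum of $\|u\|_I^2$ over intervals $I\subset I_0$ of length at most $\delta$.

**Lemma A.3.** *Let $0<\delta\le\rho\le1$.*

(a) *On $I_0$ we can write $u=u_1+u_2$, with $u_1$ smooth, $\|u_1'\|_{I_0}\lesssim H(\delta)/\delta$ and $\|u_2\|_{I_0}\lesssim H(\delta)$.*

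(b) *If $I,I'\subset I_0$ are adjacent intervals of length $\delta$, then $\|u\|_I^2\lesssim\|u\|_{I'}^2+H^2(\delta)$.*

(c) $q(\delta)/H(\delta)\lesssim\{J(\rho)/J(\delta)\}^{1/2}+H(\rho)^{1/2}$.

**Proof.** Let $\varphi$ be a smooth radial probability density supported in $B_1$, and let $\varphi_\delta(v)=\delta^{-p}\varphi(v/\delta)$. Put $U=\sqrt f$ and $U_1=U*\varphi_\delta$. Then $U_1$ is radial, $\|U-U_1\|_2\le H(\delta)$, and
$$\nabla U_1=\int\{U(\cdot-v)-U\}\nabla\varphi_\delta(v)\,dv$$
has $L_2$ norm $O(H(\delta)/\delta)$. Polar coordinates give (a). Part (b) follows from (a) and $\|u_1\|_I\le\|u_1\|_{I'}+\delta\|u_1'\|_{I_0}$.

For (c), enclose a given interval of length at most $\delta$ in an interval $I'\subset I_0$ of length $\rho$. Then
$$\sup_{I'}u_1^2\le\rho^{-1}\|u_1\|_{I'}^2+2\|u_1\|_{I'}\|u_1'\|_{I_0},\qquad\|u_1\|_{I'}\lesssim q(\rho)^{1/2}+H(\delta).$$
Consequently
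$$q(\delta)\lesssim(\delta/\rho)q(\rho)+H(\delta)q(\rho)^{1/2}+H^2(\delta).$$
Taking $\rho=1$ and using (A.6), we get $q\lesssim H$ on $(0,1]$. Substitute $q(\rho)\lesssim H(\rho)$ in the last display and note that $H(\delta)\lesssim H(\rho)^{1/2}$. This gives (c). $\square$

**Proof of Theorem 2.1.** Put $J_n=J(w_n)$. Since $H(w_n)\asymp H(\delta_n)$, we have $e_n\asymp1/(nw_n^2J_n)$. As $f$ is even, Lemma A.2 gives $1\lesssim\mathbb ES_n\le nH^2(w_n)$. So $e_n\lesssim1$.

Call $n$ *relevant* if $e_n\ge n^{-1/4}$ and $n\ge n_0$, where $n_0$ is a large constant. The other $n$ affect none of the conclusions. For relevant $n$,
$$n^{1/2}H^2(w_n)\lesssim n^{-1/4}.\tag{A.7}$$
Hence $w_n\to0$ along relevant $n$, and we may assume that $w_n\le1/40$.

*Step 1: localization.* For relevant $n$, Lemma A.2 and $R_n\to1$ give $\mathbb E[S_n;|R_n-1|\le1/8]\gtrsim1$. For fixed $r$, changing $X_1$ can affect the event $\{|R_n-r|\le w_n\}$ only if exactly $h-1$ of the other norms are below $r-w_n$, or exactly $h-1$ are at most $r+w_n$. By (A.1), conditioning on $X_1$ changes the probability of this event by $O(n^{-1/2})$. The resulting term in the bound for the expectation is $O(n^{1/2}H^2(w_n))$, which is negligible by (A.7). Therefore
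$$1\lesssim n\int_{|\|x\|-1|\le1/4}\{u(\|x\|)-u(\|x-v_n\|)\}^2\,\Pr\big(|R_n-\|x\||\le w_n\big)\,dx.\tag{A.8}$$
By (A.2) the probability in (A.8) is $O(n^{1/2}q(w_n))$. Thus $e_n^{3/2}\lesssim q(w_n)/H(w_n)$, and Lemma A.3(c) yields
$$e_n^{3/2}\lesssim\{J(\rho)/J_n\}^{1/2}+H(\rho)^{1/2}\qquad(w_n\le\rho\le1).\tag{A.9}$$

*Step 2: summation at one level of $J$.* Let $\mathcal N$ be a finite set of relevant integers, at most one in each block $[2^k,2^{k+1})$. Suppose that $J_*\le J_n<2J_*$ for all $n\in\mathcal N$. We claim that
$$\sum_{n\in\mathcal N}e_n\lesssim1,\quad\text{uniformly in }\mathcal N\text{ and }J_*.\tag{A.10}$$
Consider the $n\in\mathcal N$ whose $w_n$ lie in one dyadic interval. Since $e_n\asymp1/(nw_n^2J_*)$, their contribution is at most a constant times that of the least such $n$. We may therefore assume that the $w_n$, too, lie in distinct dyadic intervals.

Apply Lemma A.3(a) at $w_*=\min_{\mathcal N}w_n$. This gives $\|u_1'\|_{I_0}^2\lesssim J_*$ and $\|u_2\|_{I_0}^2\lesssim J_*w_*^2$. As in the proof of Hardy's inequality, introduce the weight $\zeta_n(s)=\min\{1,|s-1|/w_n\}^{1/2}$. The integral of $1/\zeta_n$ over any interval of length $2w_n$ is at most $6w_n$. By the Cauchy–Schwarz inequality,
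$$\{u_1(r)-u_1(r')\}^2\le6w_n\int_{r-w_n}^{r+w_n}u_1'(s)^2\zeta_n(s)\,ds\qquad(|r-r'|\le w_n).$$
Insert this in (A.8). The terms involving $u_2$ contribute $O(nJ_*w_*^2)$. After changing the order of integration and dividing by $nw_n^2J_*$, we obtain
$$e_n\lesssim\Big(\frac{w_*}{w_n}\Big)^2+\frac1{J_*}\int_{|s-1|\le1/3}u_1'(s)^2W_n(s)\,ds,\qquad W_n(s)=\zeta_n(s)\Pr(|R_n-s|\le2w_n).$$
The first terms have a bounded sum. It remains to show that $\sum_{\mathcal N}W_n(s)\lesssim1$, uniformly for $|s-1|\le1/3$.

The terms with $6w_n>|s-1|$ are at most $(|s-1|/w_n)^{1/2}$, and so are dominated by a geometric series with bounded sum. For any other term, put $I=[s-2w_n,s+2w_n]$. One adjacent interval of the same length lies between $I$ and 1. Let $y_0=\min_I|Q|$. The probability that $\|X_1\|$ falls in that adjacent interval is at most $y_0$, so Lemma A.3(b) gives
$$\Pr(\|X_1\|\in I)\lesssim y_0+H^2(w_n).$$
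If $y_0\le H^2(w_n)$, then $\Pr(R_n\in I)\lesssim n^{-1/4}$ by (A.2) and (A.7). Otherwise $|Q|\asymp|Q(s)|$ throughout $I$, and (A.2) gives
$$\Pr(R_n\in I)\lesssim\min\big\{n^{1/2}|Q(s)|,\ (n^{1/2}|Q(s)|)^{-1}\big\}.$$
Both bounds have uniformly bounded sums over $\mathcal N$, because $\mathcal N$ meets each dyadic block at most once. This proves (A.10).

*Step 3: counting the levels.* Let $n_k$ maximize $e_n$ over $[2^k,2^{k+1})$. The sum of $e_n/n$ over this block is at most $e_{n_k}$.

If $J$ is bounded, then by (A.6) the relevant $J_n$ lie in finitely many dyadic intervals. So (A.10) gives $\sum_ke_{n_k}<\infty$. This proves (3), and it proves (1) for bounded $J$. If $J$ is unbounded, then $J_n\to\infty$ along relevant $n$. Now (A.9) gives $\limsup e_n^{3/2}\lesssim H(\rho)^{1/2}$ for every $\rho\le1$, and (1) follows on letting $\rho\to0$.

For (2) it suffices to show that $\sum_{k\le K}e_{n_k}\lesssim\log K$ for large $K$. The terms with $n_k<K^{10}$ contribute $O(\log K)$, and those with $e_{n_k}<1/K$ contribute $O(1)$. Each remaining $n=n_k$ is relevant and has $H^2(w_n)\lesssim K^{-9}$. Let $\rho$ be the largest of the corresponding $w_n$. Then $H(\rho)^{1/2}=o(K^{-3/2})$, so (A.6) and (A.9) give
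$$J(\rho)/4\le J_n\lesssim K^3J(\rho).$$
These $J_n$ occupy $O(\log K)$ dyadic intervals. Applying (A.10) to each completes the proof of the bound. The assertion about the lower limit follows because $\sum_{2\le n\le N}1/(n\log n)\sim\log\log N$. $\square$

### A.4. The rate bounds

**Proof of Theorem 2.2.** In each case $\phi(r)=g(r^2)$ is bounded away from $0$ and $\infty$ near 1, so (A.3) holds. Suppose that the assertion fails, and pass to a subsequence that witnesses this. Then $w_n\to0$.

Let $V_n$ be the oscillation of $\phi$ on $[R_n-2w_n,R_n+2w_n]$. Conditioning on $R_n$ shows that $O_p(1+nw_n)$ observations satisfy $|\|X_i\|-R_n|\le w_n$. When $R_n$ is near 1, each contributes $O(V_n^2)$ to $S_n$. Hence
$$S_n=O_p(1+nw_n)\,V_n^2.\tag{A.11}$$
We show that $S_n=o_p(1)$, contrary to Lemma A.2.

(1) Here $w_n=o(n^{-1/(1+2\beta)})$. We have $V_n=o_p(1)$ and $V_n=O_p(w_n^\beta)$, so (A.11) applies directly.

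(2) By (1) we may assume that $\beta<1/2$. Then $w_n=o(n^{-(2-\beta)/3})=o(n^{-1/2})$. Fix $L>1$. By monotonicity, (A.3) and Fubini's theorem, $\mathbb E[V_n;|R_n-1|\le Ln^{-1/2}]$ is at most $O(n^{1/2}w_n)$ times the variation of $\phi$ on $|r-1|\le2Ln^{-1/2}$. This variation is $O(n^{-\beta/2})$. So $V_n=O_p(n^{(1-\beta)/2}w_n)$, and $S_n=O_p(nw_n^2+n^{2-\beta}w_n^3)=o_p(1)$.

(3) Here $w_n=O(n^{-2/3})$. Repeat the preceding calculation on the event $L^{-1}\le n^{1/2}|R_n-1|\le L$. By (A.3), its probability is close to one for large $L$ and $n$. Only the variation of $\phi$ on the two intervals $0<|r-1|\le2Ln^{-1/2}$ now enters. This tends to zero, since $\phi$ is monotone and has one-sided limits at 1. So $V_n=o_p(n^{1/2}w_n)$, and $S_n=o_p(nw_n^2+n^2w_n^3)=o_p(1)$. $\square$

### A.5. The examples

Let $G$ be the distribution function of $\gamma$, and let $\Theta$ be uniform on the unit sphere. For an ellipsoid $E$ with 0 in its interior, put $\rho_E(\theta)=\max\{r:r\theta\in E\}$. In polar coordinates,
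$$P(E)=\mathbb E\,G(\rho_E(\Theta)^p).\tag{A.12}$$

**Lemma A.4.** *There are $c_0,d_0>0$, depending only on $p$, with the following property. Suppose that $R\in I_0$, $\operatorname{vol}E=\operatorname{vol}B_R$ and $0<\Delta=\Delta(E)\le d_0$. Then $Z=\rho_E(\Theta)^p-R^p$ satisfies $\mathbb EZ=0$ and $|Z|\lesssim\Delta$. Moreover, every interval $I\subset[-c_0\Delta,c_0\Delta]$ of length $\ell$ has $\Pr(Z\in I)\gtrsim\ell/\Delta$.*

**Proof.** Equality of the volumes gives $\mathbb EZ=0$. Write $E=t+(RI_p+A)B_1$ with $A$ symmetric. Since $R$ lies between the extreme semi-axes, $\|t\|+\|A\|\asymp\Delta$. The implicit function theorem gives
$$\rho_E(\theta)=R+t'\theta+\theta'A\theta+O(\Delta^2),$$
with the remainder bounded in $C^1$ on the sphere. So $Z$ and its spherical gradient are $O(\Delta)$. The expression $\mathbb E|t'\Theta+\Theta'A\Theta|$ is a norm in $(t,A)$, whence $\mathbb E|Z|\asymp\Delta$. Together with $\mathbb EZ=0$ and $|Z|\lesssim\Delta$, this shows that both $\Pr(Z\ge c_0\Delta)$ and $\Pr(Z\le-c_0\Delta)$ are at least $c_0$, for some $c_0>0$.

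Let $\bar Z$ be the point of the closure of $I$ nearest to $Z$. It equals each endpoint with probability at least $c_0$. The $L_1$ Poincaré inequality holds on the sphere because $p\ge2$, and it gives
$$c_0\ell\le\mathbb E|\bar Z-\mathbb E\bar Z|\lesssim\mathbb E\|\nabla\bar Z\|\lesssim\Delta\Pr(Z\in I).\qquad\square$$

**Lemma A.5.** *Assume Conditions* B *and* C, *with $g$ positive and continuous near 1. Let $0<r_n\to0$ and $\Pr(R_n\in\mathcal R_n)\to1$. Suppose that for every $L$ there are $c,d_*>0$ such that, for large $n$,*
$$P(B_R)-P(E)\ge c\,\Delta(E)(nr_n)^{-1/2}\tag{A.13}$$
*whenever $R\in\mathcal R_n$, $|R-1|\le Ln^{-1/2}$, $\operatorname{vol}E=\operatorname{vol}B_R$ and $r_n\le\Delta(E)\le d_*$. Then $\Delta_n=O_p(r_n)$.*

**Proof.** Enlarge $E_n$ about its center to an ellipsoid $E_n^*$ with the volume of $B_{R_n}$. Then $E_n^*$ covers at least $h$ observations and $\Delta_n\le\Delta(E_n^*)$. The consistency theorem of He and Wang (1996) gives $\Delta(E_n^*)\to0$ in probability.

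Fix $L$, on which constants may now depend, and condition on $R_n=R$, with $R$ as in the statement. Consider ellipsoids $E$ with the volume of $B_R$ and $\Delta(E)\le d$, where $d$ is small. They lie between $B_{R-d}$ and $B_{R+d}$. Ignoring the observation on $\partial B_R$, let $Y(E)$ be the number of observations in $E\setminus B_R$ minus the number in $B_R\setminus E$. If $E$ covers at least $h$ observations, then $Y(E)\ge0$.

Both $(h-1)/P(B_R)$ and $(n-h)/P(B_R^c)$ equal $n+O(n^{1/2})$. So the conditional mean of $Y(E)$ is $-n\{P(B_R)-P(E)\}+O(n^{1/2}d)$. Applying (A.5) to the two conditional samples, we get
$$\mathbb E\Big[\sup_E\big|Y(E)+n\{P(B_R)-P(E)\}\big|\ \Big|\ R_n=R\Big]\lesssim(nd)^{1/2}.$$
Decrease $d_*$ if necessary. For $2r_n\le d\le d_*$, Markov's inequality and (A.13) now give
$$\Pr\big(d/2<\Delta(E_n^*)\le d\mid R_n=R\big)\lesssim(r_n/d)^{1/2}.$$
The sum over $d=2^kr_n\le d_*$ with $k\ge k_0$ is $O(2^{-k_0/2})$. Let $n$, then $k_0$, and then $L$ tend to infinity. $\square$

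**Proof of Theorem 3.1.** Since $f$ is a strictly decreasing function of $\|x\|$, a centered ball is the only ellipsoid of its volume with maximal probability. This gives Condition B, and positivity gives Condition C.

Put $\kappa(s)=\omega(s)/s$. Near zero, $\omega$ is increasing, $\kappa$ is nonincreasing and $\omega'\asymp\kappa$. In each of the three cases, direct substitution shows that
$$r_n\kappa(r_n+n^{-1/2})\asymp(nr_n)^{-1/2}.\tag{A.14}$$
Let $|R-1|\le Ln^{-1/2}$ and $z=R^p$, and let $E$, $\Delta$ and $Z$ be as in Lemma A.4, with $\Delta$ small. Between $z$ and $z+Z$ we have $-\gamma'\gtrsim\kappa(\Delta+n^{-1/2})$ almost everywhere. As $\gamma$ is absolutely continuous,
$$G(z+Z)\le G(z)+\gamma(z)Z-c\,\kappa(\Delta+n^{-1/2})Z^2$$
for some $c>0$ depending on $L$. By (A.12) and Lemma A.4,
$$P(B_R)-P(E)\gtrsim\Delta^2\kappa(\Delta+n^{-1/2}).$$
The function $\Delta\kappa(\Delta+n^{-1/2})$ increases with $\Delta$, so (A.14) implies (A.13). Hence $\Delta_n=O_p(r_n)$.

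For $\nu=0$, the matching lower bound is Theorem 2.2. For $\nu>0$, suppose that $w_n=o(r_n)$ along a subsequence. Since $\omega$ is subadditive near zero, $V_n=O_p(\omega(w_n))$. Also $nr_n\omega^2(r_n)\asymp1$. So (A.11) gives $S_n=o_p(1)$, contrary to Lemma A.2.

Now let $\beta=1/2$. Near 1 we have $|u'(r)|\asymp\kappa(|r-1|)$. Outside any neighborhood of the unit sphere, $\nabla\sqrt f$ is square integrable. If $\nu>1/2$, then $\kappa^2$ is integrable at zero. So the Fisher information is finite, and $e_n\asymp1/(nr_n^2)=(\log n)^{-2\nu}$.

If $\nu=0$, fix a small $\eta>0$ and split the integral defining $H^2(\delta)$. The regions $|\|x\|-1|\le2\delta$ and $|\|x\|-1|\ge\eta$ contribute $O(\delta^2)$. The remaining region contributes at most a constant times $\delta^2\int_{2\delta}^\eta ds/s$. A lower bound of the same order comes from taking $\|v\|=\delta$ and restricting $x$ to a narrow cone about $v$. Thus $H^2(\delta)\asymp\delta^2\log(1/\delta)$ and $e_n\asymp1/\log n$.

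Finally, (A.4) gives $|a_\pm-R_n|\le\Delta_n$. For $\beta=1/2$, (A.3) therefore shows that
$$\|t_n\|+\|C_n-I_p\|=O_p(n^{-1/2}(\log n)^\nu),\tag{A.15}$$
which includes the asserted root-$n$ consistency. $\square$

**Proof of Theorem 3.2.** Let $G_0$ and $P_0$ correspond to $g_0$. The function $G_0$ is concave. Fix a smooth $\psi\ge0$ supported in $[-1,1]$ and equal to 1 on $[-1/2,1/2]$. Put $\ell_j=2^{-j}j^{-2}$. For small $\eta>0$ and large $j_0$, define
$$\Psi_j(s)=j^{-2}\ell_j^{1+\beta}\sum_{0<|i|\le\eta2^j}\psi\Big(\frac{s-i2^{-j}}{\ell_j}\Big),\qquad\Psi=\sum_{j\ge j_0}\Psi_j,\qquad G(z)=G_0(z)-\Psi(z-1).$$
The bumps making up $\Psi_j$ have disjoint supports. Hence $\|\Psi_j'\|_\infty\lesssim j^{-2}\ell_j^\beta$ and $\|\Psi_j''\|_\infty\lesssim j^{-2}\ell_j^{\beta-1}$, and the Hölder norm of order $\beta$ of $\Psi_j'$ is $O(j^{-2})$. It follows that $\Psi'$ is continuous, with Hölder norm $O(1/j_0)$. Also $\Psi\ge0$, $\Psi(0)=0$, and $\Psi$ vanishes outside $[-2\eta,2\eta]$. For suitable $\eta$ and $j_0$, $\gamma=G'$ is therefore a positive continuous density with median 1 whose generator satisfies (1) and Condition C.

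Let $E$ be an ellipsoid with $P(E)=1/2$. As $f$ is even and positive, 0 is interior to $E$. By (A.12) and $G\le G_0$, we have $P_0(E)\ge1/2$. So $\operatorname{vol}E\ge\operatorname{vol}B_1$, with equality only if $E=B_1$. This is Condition B.

Put $\mathcal R_n=\{R:\Psi(R^p-1)=0\}$. A bump of $\Psi_j$ can meet $[-s,s]$ only if its index satisfies $0<|i|2^{-j}\le2s$. The Lebesgue measure of $\{\Psi>0\}\cap[-s,s]$ is therefore at most
$$\sum_{j:\,2^{-j}\le2s}(4s2^j)(2\ell_j)=8s\sum_{j:\,2^{-j}\le2s}j^{-2}=o(s)\qquad(s\to0).$$
By (A.3), $\Pr(R_n\in\mathcal R_n)\to1$.

Let $R\in\mathcal R_n$ be close to 1, and let $E$, $\Delta$ and $Z$ be as in Lemma A.4, with $\Delta$ small. By (A.12) and Jensen's inequality for $G_0$,
$$P(B_R)-P(E)\ge\mathbb E\,\Psi(R^p-1+Z).$$
Choose $j\ge j_0$ with $c_0\Delta/8<2^{-j}\le c_0\Delta/4$. The interval $R^p-1+[-c_0\Delta,c_0\Delta]$ lies in $[-\eta,\eta]$ and contains an entire bump of $\Psi_j$. Lemma A.4 gives
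$$P(B_R)-P(E)\gtrsim j^{-2}\ell_j^{1+\beta}\,\frac{\ell_j}{\Delta}\asymp\Delta^{1+\beta}\{\log(1/\Delta)\}^{-6-2\beta}.$$
Take $r_n=n^{-1/(1+2\beta)}\log^{12}n$, so that $n^{1/2}r_n^{\beta+1/2}=(\log n)^{6+12\beta}$. For $\Delta\ge r_n$ we have $\log(1/\Delta)\le\log n$, and the last display implies (A.13). Lemma A.5 now gives (2). $\square$

### A.6. Cross-checking

**Proof of Theorem 4.1.** Put $\xi_n=\tau_n+n^{-1/2}$. All stochastic bounds in this paragraph and the next are on the event of acceptance. The third and first acceptance inequalities give $a_+\le1+O_p(\xi_n)$ and $\|t_n\|=O_p(\xi_n)$. So $E_n\subset B_{\bar r}$, where $\bar r=\max\{1,a_++\|t_n\|\}=1+O_p(\xi_n)$. By (A.5), $P(E_n)\ge1/2-O_p(n^{-1/2})$. Hence $P(B_{\bar r}\setminus E_n)=O_p(\xi_n)$.

Choose $\eta>0$ so that $f$ is bounded away from zero on the shell $|\|x\|-1|\le\eta$. If $E_n$ omits a point of $B_{1-\eta}$, then by convexity it omits a cap of $B_1$ of height $\eta$. Such a cap has a fixed positive probability. Outside an event of vanishing probability, $B_{\bar r}\setminus E_n$ therefore lies in the shell, and its volume is $O_p(\xi_n)$. It follows that $a_-a_+^{p-1}\ge1-O_p(\xi_n)$, and hence $\Delta_n=O_p(\xi_n)$.

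If the acceptance probability has a positive lower limit, we conclude that $\delta_n\lesssim\xi_n$ for some $\alpha>0$. Finite Fisher information gives $e_n\gtrsim1/(n\delta_n^2)$. By Theorem 2.1(1), $n^{1/2}\delta_n\to\infty$, and so $\delta_n\lesssim\tau_n$. Then $(n\tau_n)^{-2}\lesssim e_n/n$, and (1) follows from Theorem 2.1(3).

For (2), take the model (3.1) with $\beta=1/2$ and $1/2<\nu<\nu'$, and apply (A.15). $\square$

## References

Berenguer-Rico, V., Johansen, S. and Nielsen, B. (2019). Models where the least trimmed squares and least median of squares estimators are maximum likelihood. CREATES Research Paper 2019-15, Aarhus University.

Davies, P. L. (1992). The asymptotics of Rousseeuw's minimum volume ellipsoid estimator. Ann. Statist. **20**, 1828-1843.

Grübel, R. (1988). The length of the shorth. Ann. Statist. **16**, 619-628.

Güler, O. and Gürtuna, F. (2007). The extremal volume ellipsoids of convex bodies, their symmetry properties, and their determination in some special cases. arXiv:0709.0707.

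He, X. and Portnoy, S. (1992). Reweighted LS estimators converge at the same rate as the initial estimator. Ann. Statist. **20**, 2161-2167.

He, X. and Wang, G. (1996). Cross-checking using the minimum volume ellipsoid estimator. Statist. Sinica **6**, 367-374.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). Statistical Estimation: Asymptotic Theory. Springer, New York.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In Studies and Essays Presented to R. Courant on his 60th Birthday, 187-204. Interscience, New York.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. Ann. Statist. **18**, 191-219.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. Ann. Statist. **1**, 38-53.

Polonik, W. (1997). Minimum volume sets and generalized quantile processes. Stochastic Process. Appl. **69**, 1-24.

Rousseeuw, P. J. (1985). Multivariate estimation with high breakdown point. In Mathematical Statistics and Applications (Vol. B, Edited by W. Grossmann et al.), 283-297. Reidel, Dordrecht.

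van der Vaart, A. W. and Wellner, J. A. (1996). Weak Convergence and Empirical Processes. Springer, New York.
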